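# A Short Proof of Schnurr's Rules for Second-Order Slope Tuples

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, interval analysis, automatic slope computation, nonsmooth function

**MSC 2020:** 65G20, 65G40

## Abstract

Schnurr showed that second-order slope tuples can be propagated through arithmetic operations, smooth elementary functions, the absolute value, maxima, minima and branches. We give a short, self-contained proof for the same intervals and under the same assumptions: divisor enclosures exclude zero, enclosures for the smooth functions are supplied, and branching produces a continuous function. Each rule is obtained from one elementary lemma and a relation between real increments. For the absolute value, squaring expresses the second-order slope through the first-order slope, so that no maximization is needed. The proof applies in any number of variables.

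## 1 Introduction

Slope arithmetic computes bounds for the difference quotients of a function while its expression is evaluated. It was introduced by Krawczyk and Neumaier [3] and developed by Rump [8] and Ratz [7]. Second-order versions for smooth functions are due to Shen and Wolfe [13] and Kolev [2]. Schnurr [11] defined second-order slope tuples, which also admit $|u|$, $\max\{u,v\}$, $\min\{u,v\}$ and continuous functions with several branches. His main result, consisting of Theorems 3.8, 3.13 and 3.16 of [11], says that his rules map slope tuples to slope tuples.

The proof in [11] checks the limiting slope condition and the second-order inclusion separately for each operation it treats. The absolute value takes seven cases. The central one is split further by the sign of $u(x)$ and requires the maximum of a rational function. The first-order inclusions are taken from [7, 8], and the proofs for division and branching are referred to [10, 12].

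In this paper, we prove all three theorems without using any of those results. The simplification has three sources.

1. The limiting slope condition is redundant (Lemma 2.3).
2. The first- and second-order inclusions can be carried together, and the expansion needed for products, compositions and the absolute value is the same one-line calculation (Lemma 2.4).
3. If $\sigma$ is the slope of $|\cdot|$ between $q\neq0$ and $p$, then the second-order slope is $(1-\sigma^2)/(2|q|)$. The four nontrivial cases of Schnurr's rule are the interval evaluation of this one expression.

Several ingredients are familiar. Lemma 2.4 b) is a form of the Leibniz rule for divided differences. The first-order identities and the monotonicity of slopes of convex functions are standard [3, 7, 8], and squaring is the usual way to treat square roots in Taylor arithmetic [6]. The bound $1/(2|q|)$ is equivalent to the classical majorization $|p|\le(p^2+q^2)/(2|q|)$; see [4]. For the maximum, we use essentially the inequality of [11]. For branches, we use a point where the two branches agree. We claim no novelty for that device and have not compared our argument with the proofs in [10, 12].

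Among later work, Schichl and Markót [9] describe the computation of slopes up to second order in the COCONUT environment. Streeter and Dillon [14] propagate Taylor enclosures by rules different from Schnurr's. In [15, Section 5.2], they find sharp quadratic enclosures for functions such as $\max\{x,0\}$ by analysing the sign of the derivative of the remainder quotient. For the absolute value, the third observation above replaces such an analysis.

Section 2 contains the two lemmas. Section 3 states and proves the rules in one variable, and Section 4 treats several variables.

We write $\mathbb{IR}$ for the set of compact real intervals and $\underline{\cup}$ for the interval hull. Endpoints are denoted as in $U_x=[\underline{u_x},\overline{u_x}]$. The operations $+,-,\cdot,/,|\cdot|,\max,\min$ on intervals give the set of all results for real operands in those intervals [1]. In a list of cases, the first applicable line is used. Theorem numbers from [11] refer to the preprint.

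## 2 Slope tuples

Fix $[x]\in\mathbb{IR}$ and $x_0\in[x]$. For $x\in[x]$ and a function $u$ on $[x]$, put
$$h:=x-x_0,\qquad \Delta u:=u(x)-u(x_0).$$

**Definition 2.1** ([11]) Let $u$ be continuous on $[x]$. A tuple $\mathcal U=(U_x,U_{x_0},\delta U_{x_0},\delta U,\delta_2U)$ of intervals is a *second-order slope tuple for $u$* if, for all $x\in[x]$,
$$u(x)\in U_x,\qquad u(x_0)\in U_{x_0}\subseteq U_x, \tag{1}$$
$$\Big[\liminf_{x\to x_0}\frac{\Delta u}{h},\ \limsup_{x\to x_0}\frac{\Delta u}{h}\Big]\subseteq\delta U_{x_0}, \tag{2}$$
$$\Delta u\in\delta U\,h, \tag{3}$$
$$\Delta u\in\delta U_{x_0}\,h+\delta_2U\,h^2. \tag{4}$$

**Remark 2.2** The left side of (2) is the limiting slope interval of [5]. The limits are taken within $[x]$, and (2) is void if $[x]$ is a point. The results of [11] require this reading: for $|x|$ on $[0,1]$ with $x_0=0$, the rule there returns $[1,1]$ as the third component.

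**Lemma 2.3** Condition (4) implies (2).

*Proof:* For $h\ne0$, the quotient $\Delta u/h$ lies in $\delta U_{x_0}+\delta_2U\,h$. Its distance from the compact interval $\delta U_{x_0}$ therefore tends to zero with $h$. □

We collect the last three components of $\mathcal U$ in the triple
$$T_U:=(\delta U_{x_0},\delta U,\delta_2U).$$
Sums, differences, hulls, inclusions and interval multiples of triples are understood componentwise. For a triple $T=(A,S,B)$ of intervals, let
$$E_h(T):=S\,h\ \cap\ (A\,h+B\,h^2).$$
By Lemma 2.3, conditions (2)–(4) together say exactly that
$$\Delta u\in E_h(T_U)\quad\text{for all }x\in[x]. \tag{5}$$

**Lemma 2.4** Let $T=(A,S,B)$ and $T'$ be triples of intervals, and let $C,C_0,G\in\mathbb{IR}$.

a) The set $E_h(T)$ is convex and grows with $T$. Moreover, $E_h(T)\pm E_h(T')\subseteq E_h(T\pm T')$, and $c\,E_h(T)\subseteq E_h(C\,T)$ for $c\in C$.

b) If $c\in C$, $c_0\in C_0$ and $c-c_0\in G\,h$, then
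$$c\,E_h(T)\subseteq E_h(C_0A,\ CS,\ CB+GA).$$

c) If $t\in[0,1]$, then $E_{th}(T)\subseteq E_h([0,1]\,T)$.

*Proof:* A number $d$ belongs to $E_h(T)$ if and only if
$$d=sh=ah+bh^2\quad\text{for some }(a,s,b)\in A\times S\times B. \tag{6}$$
These equations are linear in $(d,a,s,b)$, which gives a). For b), write $c=c_0+gh$ with $g\in G$. Then
$$cd=(cs)h=(c_0a)h+(cb+ga)h^2.$$
For c), coefficients $(a,s,b)$ for the step $th$ give coefficients $(ta,ts,t^2b)$ for the step $h$. □

## 3 The rules for univariate functions

Let $\mathcal U,\mathcal V,\mathcal Z$ be second-order slope tuples for $u,v,z$. The rules below are those of [11], written in terms of triples. Each defines a tuple $\mathcal W$ for a continuous function $w$.

In every rule, $W_x$ and $W_{x_0}$ are nested enclosures of the operation on the first and second components of the operands. Thus (1) is immediate. By (5), each proof only has to fix $x\in[x]$ and show that $\Delta w\in E_h(T_W)$.

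**Definition 3.1** For $w=u\circ v$ with $\circ\in\{+,-,\cdot,/\}$, put $W_x:=U_x\circ V_x$ and $W_{x_0}:=U_{x_0}\circ V_{x_0}$.

a) For $w=u\pm v$, put $T_W:=T_U\pm T_V$.

b) For $w=uv$, put
$$T_W:=V_{x_0}T_U+(U_{x_0}\,\delta V_{x_0},\ \ U_x\,\delta V,\ \ U_x\,\delta_2V+\delta U\,\delta V_{x_0}).$$

c) For $w=u/v$ with $0\notin V_x$, let $(A,S,B):=T_U-W_{x_0}T_V$ and put
$$\delta W_{x_0}:=A/V_{x_0},\qquad \delta W:=S/V_x,\qquad \delta_2W:=(B-\delta W\,\delta V)/V_{x_0}.$$

d) Let $w=\varphi(u)$, where $\varphi$ is continuous on $U_x$ and differentiable at each point of $U_{x_0}$. Let $W_x\supseteq W_{x_0}$ enclose the ranges of $\varphi$ on $U_x$ and $U_{x_0}$. Write
$$\delta\varphi(p;q):=\frac{\varphi(p)-\varphi(q)}{p-q}\quad(p\ne q),\qquad \delta\varphi(q;q):=\varphi'(q).$$
Suppose that $\Phi_0,\Phi_1,\Phi_2\in\mathbb{IR}$ satisfy
$$\varphi'(q)\in\Phi_0,\qquad \delta\varphi(p;q)\in\Phi_1,\qquad \delta\varphi(p;q)-\varphi'(q)\in\Phi_2\,(p-q) \tag{7}$$
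for all $p\in U_x$ and $q\in U_{x_0}$. Put
$$T_W:=(\Phi_0\,\delta U_{x_0},\ \ \Phi_1\,\delta U,\ \ \Phi_1\,\delta_2U+\Phi_2\,\delta U_{x_0}\,\delta U).$$

In [11], $\varphi$ is twice continuously differentiable, and $\Phi_0,\Phi_1,\Phi_2$ are the given enclosures $\delta\varphi(U_{x_0};U_{x_0})$, $\delta\varphi(U_x;U_{x_0})$, $\delta_2\varphi(U_x;U_{x_0})$. They satisfy (7) by definition. The nesting $W_{x_0}\subseteq W_x$ in d) is demanded by (1) and is used for nothing else.

**Theorem 3.2** ([11, Theorem 3.8]) In each part of Definition 3.1, $\mathcal W$ is a second-order slope tuple for $w$.

*Proof:* a) Apply Lemma 2.4 a) to $\Delta w=\Delta u\pm\Delta v$.

b) We have $\Delta w=v(x_0)\Delta u+u(x)\Delta v$. Apply Lemma 2.4 a) to the first term and Lemma 2.4 b) to the second, with $c=u(x)$, $c_0=u(x_0)$ and $G=\delta U$, and add.

c) The number $d:=\Delta u-w(x_0)\Delta v$ lies in $E_h(A,S,B)$ and equals $v(x)\Delta w$. Hence $\Delta w\in\delta W\,h$. It follows that
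$$v(x_0)\Delta w=d-\Delta w\,\Delta v\in A\,h+(B-\delta W\,\delta V)\,h^2,$$
and we divide by $v(x_0)\in V_{x_0}$.

d) Put $c=\delta\varphi(u(x);u(x_0))$ and $c_0=\varphi'(u(x_0))$. Then $\Delta w=c\,\Delta u$, and by (7) and (3), Lemma 2.4 b) applies with $G=\Phi_2\,\delta U$. □

### Nonsmooth elementary functions

**Definition 3.3** a) For $w=|u|$, put $W_x:=|U_x|$ and $W_{x_0}:=|U_{x_0}|$. Let
$$S:=\left[\frac{|\underline{u_x}|-|\underline{u_{x_0}}|}{\underline{u_x}-\underline{u_{x_0}}},\ \frac{|\overline{u_x}|-|\overline{u_{x_0}}|}{\overline{u_x}-\overline{u_{x_0}}}\right]\subseteq[-1,1],$$
where $0/0$ means $-1$ at the left endpoint and $1$ at the right endpoint. Put
$$T_W:=\begin{cases}
-T_U&\text{if }\overline{u_x}\le0,\\
T_U&\text{if }\underline{u_x}\ge0,\\
([-1,1]\,\delta U_{x_0},\ S\,\delta U,\ [-1,1]\,\delta_2U)&\text{if }0\in U_{x_0},\\
(\varepsilon\,\delta U_{x_0},\ S\,\delta U,\ S\,\delta_2U+[0,r]\,\delta U_{x_0}\,\delta U)&\text{otherwise.}
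\end{cases}$$
In the last line, $\varepsilon$ is the sign of $U_{x_0}$, $k>0$ is its distance from zero, and $m>0$ is the distance by which $U_x$ extends to the other side of zero:
$$(\varepsilon,k,m):=\begin{cases}(-1,\,-\overline{u_{x_0}},\,\overline{u_x})&\text{if }\overline{u_{x_0}}<0,\\ (1,\,\underline{u_{x_0}},\,-\underline{u_x})&\text{if }\underline{u_{x_0}}>0,\end{cases}
\qquad
r:=\begin{cases}\dfrac1{2k}&\text{if }m\ge k,\\[2mm] \dfrac{2m}{(k+m)^2}&\text{if }m<k.\end{cases}$$
The four combinations are lines 3–6 of the seven-line formula for $\delta_2W$ in [11].

b) For $w=\max\{u,v\}$, put $W_x:=\max\{U_x,V_x\}$, $W_{x_0}:=\max\{U_{x_0},V_{x_0}\}$ and
$$T_W:=\begin{cases}T_U&\text{if }\underline{u_x}\ge\overline{v_x},\\ T_V&\text{if }\underline{v_x}\ge\overline{u_x},\\ T_U\,\underline\cup\,T_V&\text{otherwise.}\end{cases}$$

c) For $w=\min\{u,v\}$, put $\mathcal W:=-\max\{-\mathcal U,-\mathcal V\}$.

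**Theorem 3.4** ([11, Theorem 3.13]) In each part of Definition 3.3, $\mathcal W$ is a second-order slope tuple for $w$.

*Proof:* In the first two lines of either formula for $T_W$, the function $w$ equals $-u$, $u$ or $v$ on all of $[x]$, and the claim is clear. We consider the other lines.

a) Put $p=u(x)$, $q=u(x_0)$ and
$$\sigma:=\int_0^1\operatorname{sgn}\big(tp+(1-t)q\big)\,dt\in[-1,1].$$
Then $|p|-|q|=\sigma\,(p-q)$, that is, $\Delta w=\sigma\,\Delta u$. The integral is nondecreasing in $p$ and in $q$. Comparing with the lower and upper endpoints of $U_x$ and $U_{x_0}$ gives $\sigma\in S$. If $0\in U_{x_0}$, Lemma 2.4 a) finishes the proof.

Otherwise, $q=\varepsilon|q|$ and $|q|\ge k$. Square the equation $|q|+\sigma\Delta u=|q+\Delta u|$, subtract $q^2$ and cancel one factor $\Delta u$. This gives
$$\sigma-\varepsilon=\beta\,\Delta u,\qquad \beta:=\frac{1-\sigma^2}{2|q|}. \tag{8}$$
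Equation (8) also holds when $\Delta u=0$, since then $\sigma=\varepsilon$.

Clearly $0\le\beta\le1/(2k)$. The lower endpoint of $\varepsilon S$ is $(k-m)/(k+m)$. If $m<k$, this endpoint is positive, so
$$\beta\le\frac1{2k}\left(1-\Big(\frac{k-m}{k+m}\Big)^2\right)=\frac{2m}{(k+m)^2}.$$
Thus $\beta\in[0,r]$. By (8) and (3), Lemma 2.4 b) applies with $c=\sigma$, $c_0=\varepsilon$ and $G=[0,r]\,\delta U$. It yields $\Delta w\in E_h(T_W)$.

b) The maximum is monotone and commutes with adding the same constant to both arguments. Hence
$$\min\{\Delta u,\Delta v\}\le\Delta w\le\max\{\Delta u,\Delta v\}.$$
The convex set $E_h(T_U\,\underline\cup\,T_V)$ contains $\Delta u$ and $\Delta v$, and so it contains $\Delta w$.

c) This follows from b) and $\min\{u,v\}=-\max\{-u,-v\}$. □

**Remark 3.5** In the last line of the rule for $|u|$, we have $\varepsilon S=[(k-m)/(k+m),\,1]$. With $S^2:=\{s^2\mid s\in S\}$, it follows that
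$$[0,r]=\frac{1-S^2}{2\,|U_{x_0}|}.$$
So Schnurr's four intervals are exactly the interval evaluation of $\beta$ in (8).

### Continuous functions with several branches

Let $\operatorname{ite}(z,u,v)$ be $u$ for $z<0$ and $v$ for $z\ge0$. For intervals, let $\operatorname{ite}(Z,U,V)$ be $U$ if $\overline z<0$, $V$ if $\underline z\ge0$, and $U\,\underline\cup\,V$ otherwise. More than two branches are obtained by nesting.

**Definition 3.6** For $w=\operatorname{ite}(z,u,v)$, put $W_x:=\operatorname{ite}(Z_x,U_x,V_x)$ and $W_{x_0}:=\operatorname{ite}(Z_{x_0},U_{x_0},V_{x_0})$. With
$$H_U:=T_U\,\underline\cup\,\big(T_V+[0,1](T_U-T_V)\big),\qquad H_V:=T_V\,\underline\cup\,\big(T_U+[0,1](T_V-T_U)\big),$$
put
$$T_W:=\begin{cases}
T_U&\text{if }\overline{z_x}<0,\\
T_V&\text{if }\underline{z_x}\ge0,\\
H_U&\text{if }\overline{z_{x_0}}<0,\\
H_V&\text{if }\underline{z_{x_0}}\ge0,\\
H_U\,\underline\cup\,H_V&\text{otherwise.}
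\end{cases}$$

**Remark 3.7** We have corrected a misprint. The preprint of [11] has $\delta U,\delta V$ in place of $\delta_2U,\delta_2V$ in the first two lines for $\delta_2W$. For $z\equiv-1$ and $u(x)=x$, the printed formula would assert $h=h+h^2$.

**Theorem 3.8** ([11, Theorem 3.16]) If $w=\operatorname{ite}(z,u,v)$ is continuous on $[x]$, then the tuple $\mathcal W$ of Definition 3.6 is a second-order slope tuple for $w$.

*Proof:* In the first two lines, $w=u$ or $w=v$ on all of $[x]$. For the other lines, it suffices to show that $w(x_0)=u(x_0)$ implies $\Delta w\in E_h(H_U)$. The same argument applies with $u$ and $v$ interchanged.

If $w(x)=u(x)$, then $\Delta w=\Delta u\in E_h(H_U)$. Otherwise, the closed sets $\{w=u\}$ and $\{w=v\}$ both meet the segment from $x_0$ to $x$, and they cover it. By connectedness, $u(y)=v(y)$ for some $y=x_0+th$ with $t\in[0,1]$. Therefore
$$\Delta w=\Delta v+\big(u(y)-u(x_0)\big)-\big(v(y)-v(x_0)\big)\in E_h(T_V)+E_{th}(T_U-T_V).$$
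By Lemma 2.4 c) and a), this set is contained in $E_h(H_U)$. □

**Corollary 3.9** Let $f$ be built from constants and the variable $x$ by finitely many of the operations above. Assume that each divisor enclosure excludes zero, that the enclosures of Definition 3.1 d) are supplied, and that each branching yields a continuous function. Starting from $(c,c,0,0,0)$ for a constant $c$ and $([x],x_0,1,1,0)$ for the variable, the rules produce a second-order slope tuple for $f$.

*Proof:* The starting tuples satisfy (1) and (5). Use induction on the expression and Theorems 3.2, 3.4 and 3.8. □

## 4 The rules for multivariate functions

Now let $[x]\in\mathbb{IR}^n$. As in [11, Definition 5.4], $\delta U_{x_0}$ and $\delta U$ are interval vectors, and $\delta_2U$ is an interval matrix. Condition (2) is imposed along each coordinate line through $x_0$. Conditions (3) and (4) become (5) with
$$E_h(A,S,B):=S^Th\ \cap\ (A^Th+h^TBh).$$
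In the rules, a product of two vectors is read as an outer product, in either order.

**Theorem 4.1** With these conventions, Theorems 3.2, 3.4 and 3.8 hold on $[x]\in\mathbb{IR}^n$ under the same assumptions.

*Proof:* Lemma 2.3 applies on each coordinate line. In $S^Th$ and $A^Th+h^TBh$, each interval entry occurs once and is multiplied only by real numbers. Hence (6) becomes
$$d=s^Th=a^Th+h^Tbh\quad\text{for some }(a,s,b)\in A\times S\times B.$$
Two first-order terms are multiplied only in Lemma 2.4 b) and in the proof for the quotient. There we use
$$(g^Th)(a^Th)=h^T(ga^T)h=h^T(ag^T)h.$$
The segment in the proof of Theorem 3.8 lies in $[x]$ because $[x]$ is convex. All other steps are unchanged. □

**Remark 4.2** A componentwise tuple in the sense of [11, Definition 5.7] is a univariate tuple that is valid for every choice of the other $n-1$ variables in their intervals. The output of a rule depends only on the input tuples. Applying Section 3 for each choice therefore proves the componentwise version as well.

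## 5 Conclusion

The three slope conditions on a second-order slope tuple reduce to the single inclusion (5). Lemma 2.4 shows how this inclusion behaves under addition, multiplication by a variable factor and shortening of the step. Together with a relation between increments for each operation, this proves Schnurr's rules under his assumptions and without enlarging any interval. For the absolute value, identity (8) shows that the second-order bound is already determined by the first-order bound and $U_{x_0}$.
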